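# log log n Audits Remove the Trade-off in Estimating the Number of Byzantine Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust aggregator must be tuned with a guess $\hat f$ of the number $f$ of Byzantine clients among $n$. Chen, Zhang and Huang (2025) showed that every guess has a cost: a small one can cause divergence, and a large one leaves an error floor even when nobody attacks. We determine how much side information is needed to escape this trade-off. Suppose the server may audit $k$ clients, learning for each whether it is honest. The best achievable ratio between its error and the optimal error for known $f$ is, up to absolute constants,
$$\frac{n^{1/K}}{\min\{K,\lceil(\log_2 n)/K\rceil\}},\qquad K=2^k-1 .$$
One, two and three audits thus give ratios of order $n$, $n^{1/3}$ and $n^{1/7}$, and the ratio is bounded if and only if $k\ge\log_2\log_2 n-O(1)$. The same law holds for a single aggregation and for nonconvex federated learning with local updates, where $k$ counts all audits over the whole training. The upper bound tunes any order-optimal family of aggregators and returns plain federated averaging when $f=0$. The lower bound holds for every protocol, even if audits are replaced by arbitrary yes/no questions.

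## 1 Introduction

In federated learning, a server trains a model by combining updates from $n$ clients. Some clients may be Byzantine and upload anything. The usual defense replaces the average by a robust aggregator, such as Krum (Blanchard et al., 2017) or the coordinate-wise trimmed mean, CWTM (Yin et al., 2018). If the number $f$ of Byzantine clients is known and the honest gradients have heterogeneity $G^2$, the optimal error floor has order $\frac{f}{n-2f}G^2$ (Karimireddy et al., 2022; Allouah et al., 2023).

In practice neither $f$ nor $G$ is known, and the aggregator is run with a guess $\hat f$. Chen et al. (2025) proved that $\hat f<f$ can give unbounded error, while $\hat f\ge f$ gives a floor of order $\frac{\hat f}{n-f-\hat f}G^2$. The uploads cannot settle the choice, because an unusual honest minority and a group of attackers may send the same vectors.

An operator can sometimes settle such doubts for an individual client, by inspecting it or by recomputing its update. Audits of this kind are expensive, and they are a poor way to estimate $f$. If the attackers are a random subset and imitate honest clients, then $k$ audits find none of them with probability at least $1-kf/n$. This leads to the following question.

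> **Q:** *How many audits does a server need in order to perform as well as if it knew $f$, and how much of the trade-off remains with fewer?*

### 1.1 Our Contributions

We answer the question for every $n$ and $k$, up to absolute constants.

- **The price of not knowing $f$.** Theorems 1 and 2 establish the formula in the abstract for aggregation. In particular, $\lceil\log_2(1+\log_2 n)\rceil$ audits give the optimal robustness coefficient $O(\frac f{n-2f})$ for all $0\le f<n/2$ at once. This number is optimal up to an additive constant.
- **The same law for federated learning.** Theorems 3 and 4 show that this budget is necessary and sufficient for an entire training process. It does not depend on the dimension, the number of rounds, the number of local steps or $G$.
- **No other binary information is better.** Our lower bounds let the server ask an all-knowing party any $k$ yes/no questions, including questions about $f$ and $G$. Our upper bounds use only audits.
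- **Weaker audits suffice.** Theorem 5 covers audits that sometimes err and audits that check a single upload.

The main tool is a computable score that bounds the damage caused by underestimating $f$. One suitably drawn audit gives evidence either that this score is harmless or that a larger guess is affordable.

### 1.2 Related Works

Yang et al. (2025) identified the cost of robustness when $f=0$, and Chen et al. (2025) treated all pairs $(f,\hat f)$. The bounds for more recent aggregators still grow with $\hat f$ (Wang et al., 2026). Jain et al. (2022) adapt to an unknown corruption level when the error bound is a known function of that level, which here would require knowing $G$. They also show that adaptation is impossible when the variance is unknown too. That is the case we study.

Verification has been used for other purposes. Gupta and Vaidya (2019) and Gorbunov et al. (2022) check gradient computations throughout training in order to expel attackers, and the former suggest checking outliers more often. Gouleakis et al. (2018) verify records to certify a computation. Black and Ye (2025) use verification queries in distribution testing. Other defenses rely on a trusted dataset (Charikar et al., 2017; Cao et al., 2021; Zhang et al., 2026). To our knowledge, the number of audits needed to adapt to $f$ has not been determined before.

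## 2 Preliminaries

**Federated Learning Problem with Byzantine Clients.** There are $n\ge3$ clients. An unknown set $\mathcal H\subset[n]$ of $n-f$ clients is honest, with $f<n/2$. The goal is to minimize
$$\ell_{\mathcal H}(w)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\ell_i(w),\qquad w\in\mathbb R^d .$$
The Byzantine clients may collude, and they know everything except the server's future random choices.

**Federated Robust Averaging (FedRo).** In round $t=0,\dots,T-1$, each honest client $i$ starts at $w_t$ and takes $H$ gradient steps on $\ell_i$ with stepsize $\gamma$. It uploads its displacement $x_{t,i}$. Byzantine clients upload arbitrary vectors. The server sets $w_{t+1}=w_t+\mathcal A(x_{t,1},\dots,x_{t,n})$ for an aggregator $\mathcal A$. When $\mathcal A$ is the mean, this is federated averaging (FedAvg).

**Audits and Questions.** An *audit* names a client and reveals whether it is honest. A *question* is any yes/no query whose answer is determined by the problem instance, so every audit is a question. The server may choose each query using earlier answers and private randomness.

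**Notation.** For vectors $x_1,\dots,x_n$ and $S\subset[n]$, write
$$\bar x_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2,\qquad \kappa_f=\frac f{n-2f}.$$
For a budget $k\ge1$, set
$$K=2^k-1,\quad R=n^{1/K},\quad \lambda=\lceil\log_2R\rceil,\quad \Lambda=\min\{K,\lambda\},\quad P_k(n)=\frac R\Lambda. \tag{1}$$
Since $R\ge2^{\Lambda-1}\ge\Lambda$, we have $P_k(n)\ge1$.

## 3 Aggregation Error Analysis

**Definition 1** (Allouah et al., 2023). An aggregator $\mathcal A$ is *$(f,\kappa)$-robust* if $\|\mathcal A(x_1,\dots,x_n)-\bar x_S\|^2\le\kappa\sigma_S^2$ for all inputs and all $S$ of size $n-f$.

For known $f$, the best possible $\kappa$ has order $\kappa_f$ (Allouah et al., 2023). We use this as the benchmark.

**Definition 2.** Let $\rho\ge1$. A randomized procedure that receives $x_1,\dots,x_n$ and queries the hidden honest set $S$ has *price* $\rho$ if its output $z$ satisfies
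$$\mathbb E\|z-\bar x_S\|^2\le\rho\,\kappa_f\,\sigma_S^2$$
for all inputs, all $0\le f<n/2$ and all $S$ of size $n-f$.

A finite price requires the exact mean when $f=0$. By Theorem 2 of Chen et al. (2025), no ordinary aggregator has a finite price.

### 3.1 Lower Bound for Arbitrary Questions

**Theorem 1.** *If a procedure asks at most $k\ge1$ questions and has price $\rho$, then $\rho\ge P_k(n)/12000$. This holds already for $d=1$.*

**Remark.** The proof gives two further facts. If all $k$ audits must be chosen in one batch, the bound holds with $K=k$ in (1), so a bounded price needs $\Omega(\log n)$ audits. Also, $\log_2\log_2n-O(1)$ questions are needed even to obtain error $O(\kappa_f\sigma_S^2)$ with probability $2/3$.

### 3.2 Matching Upper Bound with Audits

Let $c$ be the input that minimizes the sum of squared distances to its $\lfloor n/2\rfloor+1$ nearest inputs, itself included. This is Krum at its most conservative setting.

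**Definition 3.** A family $(\mathcal A_{\hat f})_{\hat f=0,1,\dots}$ is *$C_0$-optimal* if $\mathcal A_{\hat f}$ is $(\hat f,C_0\hat f/n)$-robust for $\hat f\le n/4$ and returns $c$ for $\hat f>n/4$. We write $C_1=4C_0+22$.

In such a family $\mathcal A_0$ is the mean. CWTM is $(\hat f,\kappa)$-robust with $\kappa=\frac{6\hat f}{n-2\hat f}\big(1+\frac{\hat f}{n-2\hat f}\big)$ (Allouah et al., 2023, Proposition 2), so it gives a family with $C_0=18$.

**Theorem 2.** *Fix a $C_0$-optimal family and $k\ge1$. Using at most $k$ audits, Algorithm 1 below selects a guess $\hat f$ such that, for all inputs, all $0\le f<n/2$ and all honest sets $S$ of size $n-f$,*
$$\mathbb E\hat f\le128\,P_k(n)\,f,\qquad \mathbb E\|\mathcal A_{\hat f}(x_1,\dots,x_n)-\bar x_S\|^2\le2000\,C_1P_k(n)\,\kappa_f\,\sigma_S^2 .$$

**Remark.** The selected $\hat f$ may be far below $f$. Since $k$ audits cannot estimate $f$, the procedure has to allow underestimation and control its effect. When $f=0$, it always selects the mean.

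### 3.3 Proof Sketch for Theorem 2

For $\hat f\le n/4$, let $\tau$ be the $(\hat f+1)$-th largest of the distances $\|x_i-c\|$. Define *weights* and a *score* by
$$q_i=\min\{\|x_i-c\|,\tau\}^2,\qquad Q=\sum_{i=1}^nq_i. \tag{2}$$
For $\hat f>n/4$, set $q_i=Q=0$.

**Lemma 1.** *Let $|S|=n-f$ with $f<n/2$, and let $V_S=\sum_{i\in S}\|x_i-c\|^2$. For every guess $\hat f$, whether above or below $f$:*

1. $V_S\le 13n^2\sigma_S^2/(n-2f)$.
2. $q_i\le Q/(\hat f+1)$ *for all $i$, and* $\sum_{i\in S}q_i\le V_S$.
3. $n^2\|\mathcal A_{\hat f}(x_1,\dots,x_n)-\bar x_S\|^2\le C_1(\hat fV_S+fV_S+fQ)$.

By items 1 and 3, a guess is good if $\hat f=O(f)$ and $Q=O(V_S)$. The server sees neither $f$ nor $V_S$. Suppose, however, that it audits client $i$ with probability $q_i/Q$. By item 2, this client is Byzantine with probability at most $f/(\hat f+1)$ and honest with probability at most $V_S/Q$. Each outcome therefore supports one of the two conditions, which makes a binary search possible.

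We search over the guesses $\hat f_j=2^j-1$ for $j=0,\dots,J$, where $J$ is the first index with $\hat f_J>n/4$. Note that $1\le J\le\log_2n$. Let $q_{j,i}$ and $Q_j$ be the weights and score of $\hat f_j$. With $V=V_S$, they satisfy
$$Q_j=\sum_iq_{j,i},\qquad Q_J=0,\qquad 0\le q_{j,i}\le2^{-j}Q_j,\qquad \sum_{i\in S}q_{j,i}\le V. \tag{3}$$

Plain binary search can lose a factor $k$, since every audit has a small chance of causing a correspondingly large error. Algorithm 1 avoids this loss. Step 1 stops a single attacker from influencing many tests. Step 2 hides which guesses will be tested. Steps 3 and 4 keep margins that damp the effect of an early misleading answer.

**Algorithm 1: Selecting $\hat f$ with $k$ audits.**

*Input:* weights $q_{j,i}$. Set $D=\lambda+2$, $p=\lceil\log_2(2\Lambda+4)\rceil$ and $g_u=\max\{0,u-p\}$.

1. **Limit influence.** For $j=0,\dots,J$ in order, let
$$X_j=\Big\{i:\sum_{j'<j}2^{j'}\pi_{j'}(i)\ge2\Big\}.$$
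If $Q_j>0$, let $\pi_j$ be the distribution on $[n]\setminus X_j$ proportional to $q_{j,i}$. Otherwise let $\pi_j=0$.
2. **Thin the guesses.** Draw $U$ uniformly from $\{0,\dots,\Lambda-1\}$. Keep
$$\mathcal J=\{0,J\}\cup\{j:0<j<J,\ D\text{ divides }j+U\}.$$
3. **Merge similar scores.** Let $s_0=0$. While $Q_{s_b}>0$, let $s_{b+1}$ be the first $j\in\mathcal J$ after $s_b$ with $Q_j\le Q_{s_b}/2$, and let $v_b$ be the predecessor of $s_{b+1}$ in $\mathcal J$. This stops at an index $N$ with $Q_{s_N}=0$.
4. **Search with margins.** Start with $(\mathrm{lo},\mathrm{hi})=(0,N)$. For $u=k-1,\dots,0$, as long as $\mathrm{lo}<\mathrm{hi}$, put $b=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and audit a client drawn from $\pi_{v_b}$.
   - If it is honest (a *pass*), set $\mathrm{hi}\leftarrow\min\{\mathrm{hi},\,b+g_u\}$.
   - If it is Byzantine (a *failure*), set $\mathrm{lo}\leftarrow\max\{\mathrm{lo},\,b+1-g_u\}$.

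*Output:* $j^*=s_{\mathrm{lo}}$ and the guess $\hat f_{j^*}$.

**Lemma 2.** *Suppose that (3) holds for some number $V$ and for the honest set $S$ of size $n-f$. Then*
$$\mathbb E\hat f_{j^*}\le128\,P_k(n)\,f,\qquad \mathbb EQ_{j^*}\le24\,P_k(n)\,V .$$

Appendix B proves both lemmas. Lemma 2 and $P_k(n)\ge1$ give
$$\mathbb E\big[\hat f_{j^*}V+fV+fQ_{j^*}\big]\le153\,P_k(n)\,fV. \tag{4}$$
Theorem 2 follows from (4) and Lemma 1, since $153\cdot13<2000$.

### 3.4 Summary: The Price of Not Knowing $f$ for Aggregators

The optimal price is $\Theta(P_k(n))$, uniformly in $n$, $k$ and $d$. Since $R/\lceil\log_2R\rceil\le P_k(n)\le R$, it is bounded exactly when $R$ is, that is, when $k\ge\log_2\log_2n-O(1)$. For example, $P_5(n)\le2$ for all $n\le2^{31}$.

## 4 Convergence Analysis

We work under the assumptions of Chen et al. (2025).

**Assumption 1.** $\ell^*=\inf_w\ell_{\mathcal H}(w)$ is finite.

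**Assumption 2.** Each $\nabla\ell_i$ with $i\in\mathcal H$ is $L$-Lipschitz.

**Assumption 3.** $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\ell_i(w)-\nabla\ell_{\mathcal H}(w)\|^2\le G^2$ for all $w$.

**Assumption 4** (Polyak–Łojasiewicz). For some $0<\mu\le L$ and all $w$, $\|\nabla\ell_{\mathcal H}(w)\|^2\ge2\mu(\ell_{\mathcal H}(w)-\ell^*)$.

The server may know $L$ and $\mu$. It is not told $f$, $\mathcal H$ or $G$.

### 4.1 Lower Bound for All Protocols

**Theorem 3.** *Consider any randomized protocol that, given a horizon $T$, communicates arbitrarily with the clients, asks at most $k\ge1$ questions in total, and outputs $\hat w_T$. Let $\rho\ge1$. Suppose that for every $f<n/2$, every problem satisfying Assumptions 1–4 and every attack,*
$$\limsup_{T\to\infty}\mathbb E\|\nabla\ell_{\mathcal H}(\hat w_T)\|^2\le\rho\,\kappa_fG^2 .$$
*Then $\rho\ge P_k(n)/12000$. The same conclusion holds for the guarantee $\limsup_T\mathbb E[\ell_{\mathcal H}(\hat w_T)-\ell^*]\le\rho\kappa_fG^2/(2\mu)$.*

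**Remark.** This bound is not restricted to FedRo. It holds even if the clients send their entire loss functions to the server.

### 4.2 Convergence Rate with $k$ Audits in Total

Applying Theorem 2 in each round would cost $kT$ audits. But the conditions (3) are preserved under averaging over rounds, so a single audit can test a whole training run.

**Algorithm 2: FedRo with final audits.**

*Input:* a $C_0$-optimal family, and round weights $\omega_0,\dots,\omega_{T-1}\ge0$ that sum to one.

1. For each $j=0,\dots,J$, run FedRo from $w_0$ with aggregator $\mathcal A_{\hat f_j}$.
2. Let $q_{j,t,i}$ be the weight (2) of client $i$ in round $t$ of run $j$, for the guess $\hat f_j$. Record $q_{j,i}=\sum_t\omega_tq_{j,t,i}$.
3. After all runs end, apply Algorithm 1 to these weights and return run $j^*$.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $\eta=\gamma H\le\frac1{6L}$, $\Delta=\ell_{\mathcal H}(w_0)-\ell^*$ and $\rho=2000\,C_1P_k(n)$. For every $f<n/2$ and every attack, the run $(w_t)$ returned by Algorithm 2 with $\omega_t=1/T$ satisfies*
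$$\mathbb E\,\frac1T\sum_{t=0}^{T-1}\|\nabla\ell_{\mathcal H}(w_t)\|^2\le\frac{4\Delta}{\eta T}+32L^2\eta^2G^2+16\rho\,\kappa_fG^2. \tag{5}$$
*If Assumption 4 also holds, then with $\omega_t\propto(1-\eta\mu/2)^{T-1-t}$,*
$$\mathbb E[\ell_{\mathcal H}(w_T)-\ell^*]\le e^{-\eta\mu T/2}\Delta+\frac{16L^2\eta^2G^2}\mu+\frac{8\rho\,\kappa_fG^2}\mu. \tag{6}$$
*If $f=0$, the returned run is FedAvg.*

**Remark.** With $\eta=1/(6LT^{1/3})$, the first two terms of (5) sum to at most $(24L\Delta+G^2)/T^{2/3}$, and the first two terms of (6) also vanish as $T\to\infty$. Both floors then match Theorem 3 up to constants. No parameter depends on $f$ or $G$. The method uses at most $1+\log_2n$ runs, which can proceed in parallel.

### 4.3 Weaker Audits

**Theorem 5.**

1. *(Noisy audits.) Suppose that each audit, given the past and the client named, errs with probability at most $1/32$. Let $\delta\in(0,1)$ and $k\ge6\log_2(2\log_2n)+128\ln(2/\delta)$. There is a selection rule with $k$ audits for which the bounds of Theorems 2 and 4 hold with probability at least $1-\delta$, without expectations and with $P_k(n)$ replaced by $1$.*
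2. *(Audits of single uploads.) Suppose that the Byzantine clients also hold losses, and that Assumptions 2 and 3 also hold with $[n]$ in place of $\mathcal H$. Let an audit reveal only whether one recorded upload was computed correctly. Then Theorem 4 holds with $2\rho$ in place of $\rho$, using $k$ such audits.*

**Remark.** In item 1, any fixed error rate below $1/2$ reduces to $1/32$ by repeating each audit and taking a majority. In item 2, the whole verification effort consists of checking $k$ local updates.

### 4.4 Summary: The Price of Not Knowing $f$ for Federated Learning

Table 1 collects the results. Each entry applies to the aggregation error, the gradient floor and the optimality-gap floor.

**Table 1.** Best ratio to the optimal error for known $f$, in the worst case over $f$.

| Number of audits $k$ | Price |
|---|---|
| $0$ (Chen et al., 2025) | infinite |
| $1$ | $\Theta(n)$ |
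| $2$ | $\Theta(n^{1/3})$ |
| $3$ | $\Theta(n^{1/7})$ |
| any $k\ge1$ | $\Theta(P_k(n))$ |
| $k\ge\log_2\log_2n-O(1)$ | $\Theta(1)$ |

**Comparison with Related Works.** Gouleakis et al. (2018) certify a sum by verifying records drawn in proportion to their values, and our sampling rule is a truncated variant of that idea. Their correction schemes discard invalid records one at a time, so the total number of verifications can grow with the number of invalid records. We use a detected attacker only as evidence about the scale of $f$, which keeps the budget independent of $f$. Our lower bound stacks many scales of the two-point examples of Jain et al. (2022) and Chen et al. (2025). The rule for noisy audits adapts probabilistic bisection (Horstein, 1963) and the weight argument for searching with lies (Rivest et al., 1980).

## 5 Conclusion

The trade-off in estimating the number of Byzantine clients can be removed with $\log_2\log_2n-O(1)$ bits of side information and no fewer, and audits supply these bits as efficiently as any other source. Below this threshold we determined the remaining cost up to absolute constants. The study is theoretical: the constants are large and unoptimized, the clients use exact gradients, and the learning algorithm trains $O(\log n)$ models. Whether one training run can achieve the same audit budget remains open.

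# Appendix

## A Proof of Theorem 1

**The instances.** Take integers $a\ge2$ and $m\ge1$ with $a^m\le n/8$. Form disjoint groups of clients numbered $0,\dots,m$. Group $l$ has $a^l$ clients, each with the scalar input $(4a)^{-l}$. All remaining inputs are $0$.

For $j=0,\dots,m+1$, instance $j$ declares groups $0,\dots,j-1$ Byzantine. Call its honest set $S_j$. All instances have the same inputs, and instance $j$ has $f_j\le2a^{j-1}\le n/4$ Byzantine clients. Put
$$\epsilon_j=\frac{4^{-j}}n,\qquad G_j^2=\frac3{2n}(16a)^{-j}.$$
Bounding the variance by the second moment gives
$$\sigma_{S_j}^2\le\frac4{3n}\sum_{l\ge j}(16a)^{-l}\le G_j^2,\qquad \kappa_{f_j}G_j^2\le\frac{4a^{j-1}}nG_j^2=\frac{6\epsilon_j^2}a. \tag{7}$$

The inputs of group $l$ sum to $4^{-l}$. Hence $\epsilon_j\le\bar x_{S_j}\le\frac{16}9\epsilon_j$ for $j\le m$, and $\bar x_{S_{m+1}}=0$.

Say that $z$ *solves* instance $j$ if $|z-\bar x_{S_j}|<\frac29\epsilon_j$. For $j\le m$, this forces $z\in(\epsilon_j/2,2\epsilon_j)$. For $j=m+1$, it forces $z<\epsilon_m/2$. These ranges are disjoint, so no $z$ solves two instances.

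**Counting outputs.** Fix the procedure's randomness. Its output is then determined by at most $k$ binary answers, so it takes at most $K+1$ values over the $m+2$ instances. It therefore solves at most $K+1$ of them. Averaging over the randomness, there is an instance $j$ in which
$$\Pr\Big[|z-\bar x_{S_j}|^2\ge\tfrac4{81}\epsilon_j^2\Big]\ge1-\frac{K+1}{m+2}. \tag{8}$$

**Choice of parameters.** If $R<32$, the theorem follows from $\rho\ge1$. Otherwise take
$$r=\lfloor K/\lambda\rfloor,\qquad m=K+r,\qquad a=\lfloor R/16\rfloor\ge\max\{2,R/32\}.$$
Since $r/m\le1/\lambda$, we have $n^{1/m}=R^{1-r/m}\ge R/2\ge8a$. Thus $a^m\le n/8$, as required.

Next, $K+1\le2K$ and $r+1\ge\max\{1,K/\lambda\}$, so $\frac{K+1}{r+1}\le2\Lambda$. The right side of (8) equals $\big(1+\frac{K+1}{r+1}\big)^{-1}$, which is at least $\frac1{3\Lambda}$. Definition 2, (7) and (8) now give
$$\rho\cdot\frac{6\epsilon_j^2}a\ge\frac1{3\Lambda}\cdot\frac4{81}\epsilon_j^2,\qquad\text{so}\qquad\rho\ge\frac R{11664\,\Lambda}. \tag{9}$$
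This proves the theorem. ∎

**The remark after Theorem 1.** The sets $S_j$ are nested. A fixed batch of $k$ audits therefore has at most $k+1$ possible answer vectors, and the proof applies with $K=k$.

For the second claim, take $m=2K$ and $a=\lfloor(n/8)^{1/(2K)}\rfloor$. If $a\ge2$, then (7) and (8) give an instance in which the squared error exceeds $\frac a{122}\kappa_{f_j}\sigma_{S_j}^2$ with probability at least $1/2$. So $a$ must be bounded, which means $2^k=\Omega(\log n)$.

## B Proof of Theorem 2

Section 3.3 derived the theorem from Lemmas 1 and 2.

### B.1 Proof of Lemma 1

**Item 1.** We follow the analysis of Krum by Allouah et al. (2023) and Chen et al. (2025). Let $W=|S|\sigma_S^2$, and let $\mathcal N$ index the $\lfloor n/2\rfloor+1$ inputs nearest to $c$. Since $|S|\ge|\mathcal N|$, the choice of $c$ gives
$$\sum_{i\in\mathcal N}\|x_i-c\|^2\le\frac1{|S|}\sum_{i,i'\in S}\|x_i-x_{i'}\|^2=2W.$$
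Sum the inequality $\|c-\bar x_S\|^2\le2\|x_i-c\|^2+2\|x_i-\bar x_S\|^2$ over $\mathcal N\cap S$, which has at least $(n-2f)/2$ elements. This gives $\|c-\bar x_S\|^2\le12W/(n-2f)$. Therefore
$$V_S=W+|S|\,\|c-\bar x_S\|^2\le\frac{13nW}{n-2f}\le\frac{13n^2\sigma_S^2}{n-2f}.$$

**Item 2.** The claim is trivial for $\hat f>n/4$. Otherwise, at least $\hat f+1$ weights equal $\tau^2$ and none is larger. Also $q_i\le\|x_i-c\|^2$.

**Item 3.** Write $z=\mathcal A_{\hat f}(x_1,\dots,x_n)$ and $y_i=x_i-c$. Both $\sigma_S^2$ and $\|\bar y_S\|^2$ are at most $V_S/(n-f)\le2V_S/n$.

*Case 1: $\hat f>n/4$.* Here $z=c$, so $n^2\|z-\bar x_S\|^2\le2nV_S\le8\hat fV_S$.

*Case 2: $f\le\hat f\le n/4$.* As in Chen et al. (2025), we average over subsets. Let $E$ be a uniformly random subset of $S$ of size $n-\hat f$. Then $\mathbb E\bar x_E=\bar x_S$ and $\mathbb E\sigma_E^2\le\sigma_S^2$. Jensen's inequality and robustness give
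$$n^2\|z-\bar x_S\|^2\le n^2\,\mathbb E\|z-\bar x_E\|^2\le C_0\hat fn\sigma_S^2\le2C_0\hat fV_S.$$

*Case 3: $\hat f<f$ and $\hat f\le n/4$.* Let $E$ index the $n-\hat f$ inputs nearest to $c$. Then $|E|\ge3n/4$, and $q_i=\|y_i\|^2$ for $i\in E$. Robustness applied to $E$ gives
$$\|z-\bar x_E\|^2\le\frac{C_0\hat f}n\cdot\frac Q{|E|}\le\frac{4C_0fQ}{3n^2}.$$
Moreover,
$$|E|(\bar x_E-\bar x_S)=\sum_{i\in E\setminus S}y_i-\sum_{i\in S\setminus E}y_i-(f-\hat f)\bar y_S .$$
Each sum has at most $f$ terms. By Cauchy–Schwarz, their norms are at most $\sqrt{fQ}$ and $\sqrt{fV_S}$ respectively. The last term has norm at most $f\sqrt{V_S/(n-f)}\le\sqrt{fV_S}$. Hence
$$n\|z-\bar x_S\|\le\sqrt{\tfrac43C_0fQ}+\tfrac43\sqrt{fQ}+\tfrac83\sqrt{fV_S}.$$
The square of the right side is at most $(4C_0+\frac{16}3)fQ+\frac{64}3fV_S\le C_1f(Q+V_S)$. ∎

### B.2 Proof of Lemma 2

Let $B=[n]\setminus S$.

**The sampling distributions.** We have $\sum_i\sum_{j'<j}2^{j'}\pi_{j'}(i)<2^j$, so $|X_j|<2^{j-1}$. By (3), the clients in $X_j$ carry at most half of $Q_j$. When $Q_j>0$, the distribution $\pi_j$ is therefore well defined, and
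$$\pi_j(i)\le\frac{2q_{j,i}}{Q_j}\le2^{1-j},\qquad \pi_j(S)\le\frac{2V}{Q_j}. \tag{10}$$
For each client $i$, the partial sums of $\sum_j2^j\pi_j(i)$ grow by at most $2$ at a time, and they stop growing once they reach $2$. Summing over $i\in B$ gives
$$\sum_j2^j\pi_j(B)\le4f. \tag{11}$$

**The search ends with $\mathrm{lo}=\mathrm{hi}$.** Define $M_0=1$ and $M_{u+1}=2(M_u-g_u)$. By induction,
$$M_u=2^u\quad(u\le p),\qquad M_u=2^u-2^{u-p+1}+2(u-p)+2\quad(u\ge p).$$
We claim that $(M_k-1)D\ge K(\lambda+1)$. If $k\le p$, this holds because $M_k-1=K$. If $k>p$, then $K\ge2^p>\Lambda$, so $\Lambda=\lambda$ and $2^{1-p}\le1/D$. In that case
$$M_k-1\ge K(1-2^{1-p})\ge K(D-1)/D,$$
which proves the claim.

Since $J\le\log_2n\le K\lambda$ and $U<K$, the set $\mathcal J$ has $\lfloor(J-1+U)/D\rfloor\le M_k-2$ elements other than $0$ and $J$. Hence $N+1\le|\mathcal J|\le M_k$.

Suppose that $[\mathrm{lo},\mathrm{hi}]$ contains at most $M_{u+1}$ integers before step $u$. Each of the halves $[\mathrm{lo},b]$ and $[b+1,\mathrm{hi}]$ then contains at most $M_u-g_u$ integers. The update keeps one half and at most $g_u$ further integers, leaving at most $M_u$. The interval is never empty, so at the end it consists of a single integer $I$, and $j^*=s_I$.

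Below, $b_u$ denotes the value of $b$ at step $u$, and sums over $u$ run over the steps that are executed.

**Bound on the score.** Step 3 ensures $Q_{v_b}>Q_{s_b}/2>0$ for $b<N$. By (10), step $u$ passes with conditional probability at most $4V/Q_{s_{b_u}}$.

If $\mathrm{hi}$ never decreases, then $I=N$ and $Q_{j^*}=0$. Otherwise, the last step $u$ that decreases it is a pass and has $I=b_u+g_u$. The scores $Q_{s_b}$ at least halve whenever $b$ increases by one. In both cases,
$$Q_{j^*}\le\sum_u2^{-g_u}Q_{s_{b_u}}\mathbf 1\{\text{step }u\text{ passes}\}.$$
Taking expectations gives $\mathbb EQ_{j^*}\le4V\sum_{u\ge0}2^{-g_u}=4(p+2)V$.

Finally, $p\le\Lambda+2$ and $\Lambda(\Lambda+4)\le6\cdot2^{\Lambda-1}\le6R$. So $p+2\le6P_k(n)$, which gives the stated bound.

**Bound on the guess.** If $\mathrm{lo}$ never increases, then $\hat f_{j^*}=0$. Otherwise, the last step $u$ that increases it is a failure and has $I=b_u+1-g_u$. The $s_b$ are strictly increasing integers, so $s_I\le s_{b_u+1}-g_u$. In both cases,
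$$\hat f_{j^*}\le\sum_u2^{-g_u}\,2^{s_{b_u+1}}\,\mathbf 1\{\text{step }u\text{ fails}\}.$$
Let $\psi_b=2^{s_{b+1}}\pi_{v_b}(B)$ and $\Psi=\sum_{b<N}\psi_b$. Then
$$\mathbb E[\hat f_{j^*}\mid U]\le\mathbb E\Big[\sum_u2^{-g_u}\psi_{b_u}\,\Big|\,U\Big].$$
The steps with $g_u\ge1$ contribute at most $\Psi\sum_{g\ge1}2^{-g}=\Psi$. After a step with $g_u=0$, either $\mathrm{hi}\le b_u$ or $\mathrm{lo}>b_u$, so $b_u$ is never tested again. These steps therefore also contribute at most $\Psi$. Thus $\mathbb E\hat f_{j^*}\le2\,\mathbb E\Psi$.

The indices $v_b$ are distinct, and $s_{b+1}$ is the successor of $v_b$ in $\mathcal J$. The successor of $0$ is at most $D-U$, and the successor of any other $j$ is at most $j+D$. Therefore
$$\Psi\le2^{D-U}\pi_0(B)+2^D\sum_{0<j<J}\mathbf 1\{j\in\mathcal J\}\,2^j\pi_j(B).$$
The distributions $\pi_j$ do not depend on $U$. We have $\mathbb E2^{-U}\le2/\Lambda$. Since $\Lambda\le D$, we also have $\Pr[j\in\mathcal J]\le1/\Lambda$ for $0<j<J$. By (11) and $2^D\le8R$,
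$$\mathbb E\Psi\le\frac{2\cdot2^D}\Lambda\cdot4f\le64\,P_k(n)\,f .$$
This gives the stated bound on $\mathbb E\hat f_{j^*}$. ∎

## C Proof of Theorem 3

As in Appendix A, we may assume $R\ge32$. Take the same inputs $x_i$, instances and parameters as in the derivation of (9). Give client $i$ the loss
$$\ell_i(w)=\frac\mu2\Big(w-\frac{x_i}\mu\Big)^2,\qquad w\in\mathbb R,$$
and let every Byzantine client follow the protocol as if it were honest with this loss.

In instance $j$ we have $\mathcal H=S_j$ and $\nabla\ell_{\mathcal H}(w)=\mu w-\bar x_{S_j}$. By (7), Assumptions 1–4 hold with $L=\mu$ and $G=G_j$.

Fix $T$ and the randomness of all parties. The executions in different instances differ only through the answers to the questions. So $z=\mu\hat w_T$ takes at most $K+1$ values, and (8) applies. For every $T$, some instance $j$ therefore has
$$\mathbb E|\nabla\ell_{\mathcal H}(\hat w_T)|^2\ge\frac1{3\Lambda}\cdot\frac4{81}\epsilon_j^2 .$$
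There are finitely many instances, so one of them satisfies this for infinitely many $T$. The assumed guarantee and (7) now give (9).

The claim for the optimality gap follows because $\ell_{\mathcal H}(w)-\ell^*=|\nabla\ell_{\mathcal H}(w)|^2/(2\mu)$ in these instances. ∎

## D Proof of Theorem 4

### D.1 Supporting Lemma

Write $\nabla_t=\nabla\ell_{\mathcal H}(w_t)$. Let $\bar x_t$ and $\sigma_t^2$ be the mean and variance of the honest uploads in round $t$.

**Lemma 3.** *If $\eta L\le1/2$, then in every round of every run,*
$$\sigma_t\le2\eta G,\qquad \|\bar x_t+\eta\nabla_t\|\le2L\eta^2(\|\nabla_t\|+G).$$

*Proof.* Let $w_h^i$ be the iterate of honest client $i$ after $h$ local steps. Let $\bar w_h$ be the mean of these iterates and $A_h$ their standard deviation.

Standard deviation is a seminorm, and it is at most the root mean square. Comparing $\nabla\ell_i(w_h^i)$ with $\nabla\ell_i(\bar w_h)$ and using Assumptions 2 and 3 gives
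$$A_{h+1}\le A_h+\gamma(G+LA_h).$$
Since $A_0=0$ and $2h\gamma L\le1$ for $h\le H$, induction gives $A_h\le2h\gamma G$. The first claim is the case $h=H$.

Next, let $A'_h$ be the honest average of $\|w_h^i-w_t\|$. Comparing with $\nabla\ell_i(w_t)$ gives
$$A'_{h+1}\le A'_h+\gamma(\|\nabla_t\|+G+LA'_h).$$
The same induction yields $A'_h\le2h\gamma(\|\nabla_t\|+G)$. The second claim follows from $\|\bar x_t+\eta\nabla_t\|\le\gamma L\sum_{h<H}A'_h$. ∎

### D.2 Remaining Proof

**Descent in every run.** Write $w_{t+1}=w_t-\eta z_t$, and let $e_t=\|w_{t+1}-w_t-\bar x_t\|^2/\eta^2$ be the rescaled aggregation error. Lemma 3 gives
$$\|z_t-\nabla_t\|^2\le2e_t+16L^2\eta^2(\|\nabla_t\|^2+G^2).$$
By smoothness and $\eta L\le1/6$,
$$\begin{aligned}\ell_{\mathcal H}(w_{t+1})&\le\ell_{\mathcal H}(w_t)-\frac\eta2\|\nabla_t\|^2+\frac\eta2\|z_t-\nabla_t\|^2\\&\le\ell_{\mathcal H}(w_t)-\frac\eta4\|\nabla_t\|^2+\eta\big(e_t+8L^2\eta^2G^2\big).\end{aligned}\tag{12}$$
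This holds for every attack, including in the runs that underestimate $f$.

**Aggregation error of the selected run.** Set $V=52n^2\eta^2G^2/(n-2f)$. By Lemma 1(1) and Lemma 3, $V_{\mathcal H}\le V$ in every round of every run. Averaging Lemma 1(2) with the weights $\omega_t$ shows that the recorded $q_{j,i}$ satisfy (3) with $S=\mathcal H$. Averaging Lemma 1(3) shows that in run $j$,
$$\sum_t\omega_te_t\le\frac{C_1}{n^2\eta^2}\big(\hat f_jV+fV+fQ_j\big).$$
Algorithm 1 draws all its randomness after the runs end. We may therefore condition on the runs and apply (4). For the selected run,
$$\mathbb E\sum_t\omega_te_t\le153\cdot52\,C_1P_k(n)\,\kappa_fG^2\le4\rho\,\kappa_fG^2. \tag{13}$$

**The two rates.** Summing (12) over $t$ gives
$$\frac1T\sum_t\|\nabla_t\|^2\le\frac{4\Delta}{\eta T}+32L^2\eta^2G^2+\frac4T\sum_te_t .$$
Together with (13), this proves (5).

Under Assumption 4, put $\theta=1-\eta\mu/2$. Then (12) becomes
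$$\ell_{\mathcal H}(w_{t+1})-\ell^*\le\theta\big(\ell_{\mathcal H}(w_t)-\ell^*\big)+\eta\big(e_t+8L^2\eta^2G^2\big).$$
Iterating and using $\eta\sum_{t<T}\theta^t\le2/\mu$, we obtain
$$\ell_{\mathcal H}(w_T)-\ell^*\le\theta^T\Delta+\frac2\mu\Big(\sum_t\omega_te_t+8L^2\eta^2G^2\Big).$$
Together with (13), this proves (6).

If $f=0$, no audit fails. Then $j^*=0$, and the returned run uses the mean. ∎

## E Proof of Theorem 5

### E.1 Noisy Audits

Assume (3). We give a rule that, with probability at least $1-\delta$, selects $j^*$ with
$$\hat f_{j^*}\le64f,\qquad Q_{j^*}\le32V. \tag{14}$$
On this event $\hat f_{j^*}V+fV+fQ_{j^*}\le97fV$, which replaces (4) in the proofs of Theorems 2 and 4.

**The rule.** Keep a weight function on $[0,J)$, initially equal to $1$. Repeat the following $k$ times.

1. Let $y$ be the median of the current weight, and let $j=\lfloor y\rfloor$.
2. If $Q_j=0$, record a pass at $y$. Otherwise audit client $i$ with probability $q_{j,i}/Q_j$, and record the reported outcome at $y$.
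3. After a pass, multiply the weight on $[y,J)$ by $1/3$. After a failure, multiply the weight on $[0,y)$ by $1/3$.

Let $s=\lceil k/8\rceil$. Let $y^+$ be the $s$-th smallest location of a pass, or $J$ if there are fewer than $s$ passes. Let $y^-$ be the $s$-th largest location of a failure, or $0$ if there are fewer than $s$ failures. Return an index $j^*\le\lfloor y^+\rfloor$ with the smallest score.

**Analysis.** The final total weight is $J(2/3)^k$. Every point $y$ with $y^-<y<y^+$ was penalized at most $2(s-1)\le k/4$ times. Since $\frac23\cdot3^{1/4}<2^{-1/6}$,
$$y^+-y^-\le J\,2^{-k/6}<1 .$$

Call a failure *misleading* if $2^j>32f$, and a pass *misleading* if $Q_j>32V$. By (3), each kind has conditional probability at most $\frac1{32}+\frac1{32}=\frac1{16}$ at every step. By the Azuma–Hoeffding inequality, both kinds occur fewer than $s$ times with probability at least $1-2e^{-k/128}\ge1-\delta$. Assume this event.

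If there are fewer than $s$ passes, then $y^+=J$ and $Q_{j^*}=0$. Otherwise some pass at a location at most $y^+$ is not misleading, so $Q_{j^*}\le32V$.

If there are fewer than $s$ failures, then $y^+<1$ and $\hat f_{j^*}=0$. Otherwise some failure at a location at least $y^-$ is not misleading. Then $2^{\lfloor y^-\rfloor}\le32f$, and $\hat f_{j^*}\le2^{\lfloor y^-\rfloor+1}\le64f$. This proves (14). ∎

### E.2 Audits of Single Uploads

When Algorithm 1 draws client $i$ from $\pi_j$, also draw a round $t$ with probability $\omega_tq_{j,t,i}/q_{j,i}$. Check the upload of client $i$ in round $t$ of run $j$, and record a pass if it is correct.

The proof of Lemma 2 uses only two facts about the outcome of a test: it fails with probability at most $\pi_j(B)$, and it passes with probability at most $2V/Q_j$. The first fact still holds, because honest uploads are correct.

For the second, let $S_t\supseteq\mathcal H$ be the set of clients whose uploads are correct in round $t$ of run $j$. Lemma 3, applied to all $n$ losses, shows that the $n$ correctly computed updates have variance at most $4\eta^2G^2$. Since $|S_t|>n/2$, it follows that $\sigma_{S_t}^2\le8\eta^2G^2$. Lemma 1 then gives $\sum_{i\in S_t}q_{j,t,i}\le2V$, with $V$ as in Appendix D.

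By (10), the pair $(i,t)$ is drawn with probability at most $2\omega_tq_{j,t,i}/Q_j$. The test therefore passes with probability at most $2(2V)/Q_j$. Appendix D now applies with $2V$ in place of $V$, which doubles $\rho$. ∎
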